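\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[small,bf]{caption}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{natbib}
\allowdisplaybreaks
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\btest}{b_{\mathrm{test}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]

\title{The Price of Almost Sure Convergence for Equilibrium Tracking\\ under Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well one learning dynamics with bandit feedback can do two things: converge when the game settles down, and follow the Nash equilibrium when it does not. We consider sequences of smooth games, fixed in advance, whose equilibria travel a distance $O(T^\varphi)$ for a known $\varphi<1$. Suppose that the played actions must converge almost surely, at a feasible rate $t^{-a+o(1)}$ in squared distance, whenever the gradients have cumulative deviation $O(t^\alpha)$ from a strongly monotone limit. We prove that the best average squared tracking error in strongly monotone games is then $T^{-b+o(1)}$, where
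\[
b=\min\Big\{\tfrac{2(1-\varphi)}{5},\ 1-\alpha,\ \max\big\{\tfrac{3-3a-2\varphi}{4},\ \tfrac{2-2a-\varphi}{3}\big\}\Big\}.
\]
In particular, the optimal convergence rate $a=1/2$ costs a polynomial factor in tracking for every $\varphi$, but never makes tracking impossible. For $a=1/2$ and $\alpha\le 1/2$, the best average gap in general monotone games is $T^{-(1-\varphi)/4+o(1)}$. The lower bounds hold for centralized learners, and an uncoupled no-regret algorithm attains them.
\end{abstract}

\section{Introduction}

We consider players who repeatedly take part in a smooth monotone game and observe nothing but the cost they incur. The game may change from round to round. \citet{duvocelle2023} and \citet{dong2024} study two goals in this model. If the games converge, the play should converge to the equilibrium of the limit. If the games keep changing, the play should stay close, on average, to the moving equilibrium.

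These goals have been analyzed one at a time. \citet{dong2024}, for instance, state a rate for each, but change the step size, the exploration radius and the update rule in between. Players who do not know which kind of environment they face need both guarantees from the same dynamics. Under bandit feedback the guarantees compete. A player learns about its gradient only by perturbing its action, and convergence of the play forces the perturbations to vanish. At the optimal rate they have size about $T^{-1/4}$, so even a constant displacement of the equilibrium is invisible unless it lasts about $\sqrt T$ rounds. This leads to the following question.
\begin{center}
\textit{How well can a dynamics track a moving equilibrium if its last iterate must converge\\ almost surely, at a given rate, whenever the game settles down?}
\end{center}

One might expect that nothing is possible, at the optimal convergence rate, once the equilibrium jumps more than $\sqrt T$ times. This is false. A player can establish that the game is changing long before it can locate any single change, and from then on it is free to explore more. The trade-off is therefore governed by the difficulty of a testing problem, and we determine it exactly.

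Our results concern sequences of games fixed in advance, with equilibrium path length $O(T^\varphi)$ for a known $\varphi\in[0,1)$. Convergence is required at squared distance $t^{-a+o(1)}$ whenever the gradients have cumulative deviation $O(t^\alpha)$ from a strongly monotone limit.
\begin{itemize}
\item For tracking in strongly monotone games:
\begin{itemize}
\item We find the optimal tracking exponent for every feasible triple $(\alpha,a,\varphi)$ (Theorem~\ref{thm:main}).
\item For $\alpha\le 3/5$, convergence is free for all $\varphi$ exactly when $a\le 3/7$. The optimal rate $a=1/2$ lowers the tracking exponent from $2(1-\varphi)/5$ to $\max\{3/8-\varphi/2,\,(1-\varphi)/3\}$.
\item The algorithm that attains the trade-off is uncoupled and no-regret.
\end{itemize}
\item For tracking in monotone games, measured by the average gap of \citet{dong2024}:
\begin{itemize}
\item For $a=1/2$ and $\alpha\le\min\{3/4,(1+\varphi)/2\}$, the optimal exponent is $(1-\varphi)/4$ (Theorem~\ref{thm:mono}). Without the convergence requirement, $(1-\varphi)/3$ is attainable when the equilibria stay away from the boundary, as they do in our hard instances.
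\item No dynamics has an exponent above $2(1-\varphi)/5$. Hence the exponent $2(1-\varphi)/3$ stated in \citet[Theorem 6.2]{dong2024} cannot hold.
\end{itemize}
\end{itemize}
Table~\ref{tab:results} compares these exponents with earlier ones.

\section{Related Works}

\paragraph{Static games}
In strongly monotone games with bandit feedback, \citet{bravo2018} proved almost sure convergence and a mean squared distance of $O(t^{-1/3})$. \citet{lin2021} and \citet{drusvyatskiy2022} improved the exponent to $1/2$, which is optimal under noise already for one player \citep{shamir2013}. \citet{dong2024} state this rate with high probability. In zero-sum matrix games, \citet{fiegel2025} showed that requiring last-iterate convergence restricts exploration and slows uncoupled learning of a fixed game. We quantify what the restriction costs when the game moves.

\paragraph{Time-varying games}
\citet{duvocelle2023} proved almost sure convergence in games with a strictly monotone limit, and obtained the tracking exponent $(1-\varphi)/5$ in strongly monotone games with bandit feedback. For converging games, \citet{dong2024} state the rate $T^{\alpha-1/4}$ in a Bregman divergence. For one player, \citet{liu2025} obtain regret $\tO(P^{1/3}T^{2/3})$ against comparators of path length $P$, and they also prove lower bounds. Our bounds $a\le 1/2$ and $b\le 2(1-\varphi)/5$ for the two goals taken separately use the standard two-point method, as in \citet{shamir2013} and \citet{liu2025}. Our contribution is the trade-off between the goals.

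\paragraph{Stationary against non-stationary performance}
In multi-armed bandits, very small regret on stationary instances forces large regret on switching ones \citep{garivier2011}. Whether optimal static and switching regret are compatible depends on the adversary \citep{marinov2021,qian2026}. Those results constrain the total cost of exploration. Almost sure convergence constrains the size of every perturbation. Running a cautious algorithm until a test fails is a familiar design \citep{bubeck2012,wei2021}.

\paragraph{Signal detection}
That smooth signals are easier to detect than to estimate goes back to Ingster \citep[see][]{ingster1993}. \citet{lepski1999} found the detection rates for inhomogeneous signals, and the term $(3-3a-2\varphi)/4$ corresponds to their rate at the smoothness of bounded variation. Our sparse priors and our pairing of a quadratic with a thresholded statistic come from this literature. Two further difficulties arise in games. The signal seen by one player depends on how the others react to that player's own perturbations, and convergence must survive false alarms.

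\begin{table}[t]
\centering\small
\caption{Tracking exponents under bandit feedback. Exponent $b$ means average error $T^{-b+o(1)}$. ``StroM'' and ``M'' denote strongly monotone and monotone games. The third column is the almost sure rate required of the same dynamics in converging games with $\alpha\le1/2$.}
\label{tab:results}
\begin{tabular}{c|c|c|c}
\toprule
 & Class, measure & Convergence & Exponent\\
\midrule
\citet{duvocelle2023} & StroM, distance & -- & $(1-\varphi)/5$\\
\citet{liu2025} & one player, regret & -- & $(1-\varphi)/3$\\
Theorem~\ref{thm:main} & StroM, distance & $t^{-3/7}$ & $2(1-\varphi)/5$, tight\\
Theorem~\ref{thm:main} & StroM, distance & $t^{-1/2}$ & $\max\{3/8-\varphi/2,(1-\varphi)/3\}$, tight\\
\midrule
\citet{dong2024} & M, gap & -- & $2(1-\varphi)/3$, ruled out here\\
Proposition~\ref{prop:free} & M (interior), gap & -- & $(1-\varphi)/3$\\
Theorem~\ref{thm:mono} & M, gap & $t^{-1/2}$ & $(1-\varphi)/4$, tight\\
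\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

There are $n\ge1$ players. Player $i$ has a compact convex action set $\cX_i\subset\mathbb R^d$, normalized so that $\mathbb B\subseteq\cX_i\subseteq B\mathbb B$, where $\mathbb B$ is the unit ball. We write $\mathbb S$ for the unit sphere, $\cX=\prod_i\cX_i$, and $\Pi_i,\Pi$ for the Euclidean projections onto $\cX_i,\cX$. In round $t$ the players choose $\hat x^t\in\cX$, and player $i$ observes $c_i^t(\hat x^t)$. Let $F^t=(\nabla_i c_i^t)_{i\le n}$.

\begin{asmp}\label{asmp}
The sequence of games is fixed before play. There are constants $G,L$ such that every $c_i^t:\cX\to[0,1]$ is continuously differentiable and $G$-Lipschitz in the joint action, and every $F^t$ is $L$-Lipschitz and monotone.
\end{asmp}

The sequence is \emph{strongly monotone} if $\langle F^t(x)-F^t(x'),x-x'\rangle\ge\mu\|x-x'\|^2$ for some $\mu>0$ and all $t,x,x'$. A Nash equilibrium $x^{t,*}$ of game $t$ is characterized by $\langle F^t(x^{t,*}),x-x^{t,*}\rangle\ge0$ for all $x\in\cX$.

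A \emph{dynamics} is any randomized rule that chooses $\hat x^t$ from past actions and observations. It is \emph{uncoupled} if each player uses only the round number, its own action set, its own history and private randomness. Our lower bounds apply to all dynamics.

\subsection{Convergence and Tracking}

Following \citet{dong2024}, we measure the convergence of games by the cumulative deviation of their gradients. A sequence is \emph{$\alpha$-converging} if there is a strongly monotone game satisfying Assumption~\ref{asmp}, with operator $F$ and equilibrium $x^*$, such that
\[
\sum_{s\le t}\Delta^s=O(t^\alpha),\qquad \Delta^s=\max_{x\in\cX}\|F^s(x)-F(x)\|.
\]

\begin{defn}\label{def:conv}
A dynamics is $(\alpha,a)$-convergent if, for every $\alpha$-converging sequence and every $\varepsilon>0$, almost surely $\|\hat x^t-x^*\|^2\le t^{-a+\varepsilon}$ for all large $t$.
\end{defn}

No uniformity over sequences is required. By the Borel--Cantelli lemma, this property follows from any high-probability bound of the same order with polylogarithmic dependence on the failure probability.

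For tracking, fix $\varphi\in[0,1)$ and consider sequences of games and equilibria with
\begin{equation}\label{eq:path}
\sum_{s<t}\|x^{s+1,*}-x^{s,*}\|\le Kt^\varphi\quad\text{for all }t.
\end{equation}
The error measures of \citet{duvocelle2023} and \citet{dong2024} are, respectively,
\[
\Dist(T)=\frac1T\sum_{t\le T}\EE\|\hat x^t-x^{t,*}\|^2,\qquad
\Gap(T)=\frac1T\sum_{t\le T}\EE\langle F^t(\hat x^t),\hat x^t-x^{t,*}\rangle .
\]
All summands are nonnegative, and $\Gap(T)\ge\mu\,\Dist(T)$ for strongly monotone sequences.

\begin{defn}
A dynamics has distance exponent $b$ if, for every $(G,L,\mu,K)$, the supremum of $\Dist(T)$ over strongly monotone sequences satisfying (\ref{eq:path}) with these constants is at most $T^{-b+o(1)}$. It has gap exponent $b$ if the same holds for $\Gap(T)$ over monotone sequences.
\end{defn}

\section{Algorithm}

Each player starts every batch of rounds in a \emph{quiet} mode, in which it makes small perturbations around a fixed point and monitors the feedback. If an alarm fires, it spends the rest of the batch in a \emph{loud} mode, in which it makes larger perturbations and runs a tracking algorithm. Alarms are private, so different players can be in different modes.

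\paragraph{Schedule}
The parameters are two exponents $0<a_1\le a_0\le1/2$. Epoch $k=1,2,\dots$ consists of $k^3$ batches of $N=2^k$ rounds, so its rounds satisfy $N/2\le t\le 2k^3N$. In epoch $k$ we set
\[
\delta_0=N^{-a_0/2},\qquad \delta_1=N^{-a_1/2},\qquad H=N\delta_1^2,\qquad
\Lambda=\begin{cases}2^{\sqrt k}&\text{in the first batch,}\\ 4^{\sqrt k}&\text{in the other batches.}\end{cases}
\]
Note that $\delta_1^{-2}\le\delta_0^{-2}\le\sqrt N\le H$. The level $\Lambda$ is $N^{o(1)}$, but it outgrows every power of $k$.

\paragraph{One-bit gradient estimator}
With pivot $x_i^t\in\cX_i$ and radius $\delta$, the player draws $z_i^t$ uniformly from $\mathbb S$, plays $\hat x_i^t$, and replaces the observed cost by a random sign $Y_i^t\in\{-1,1\}$:
\begin{equation}\label{eq:est}
\hat x_i^t=(1-\delta)x_i^t+\delta z_i^t,\qquad
\PP(Y_i^t=1\mid\hat x^t)=\tfrac12+\tfrac14c_i^t(\hat x^t),\qquad
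g_i^t=\frac{2d}{\delta}Y_i^tz_i^t .
\end{equation}
This has the same mean as the estimator of \citet{flaxman2005}. The sign is a form of randomized response \citep{warner1965}. It limits how strongly a player can react to the perturbations of the others, which keeps their tests valid.

\paragraph{Alarm}
Number the rounds of the batch $1,\dots,N$. A quiet player forms residuals $r^t=g_i^t+v_i$. The vector $v_i$ is normal to $\cX_i$ at the pivot, as in the normal map of \citet{robinson1992}, and it cancels the gradient at a boundary equilibrium. For $\tau\in\{1,2,4,\dots,N\}$, let $\mathcal I_\tau(s)$ be the set of blocks $\{(j-1)\tau+1,\dots,j\tau\}$ completed by round $s$. Put $R_I=\sum_{t\in I}r^t$ and
\begin{align*}
U_\tau&=\frac1\tau\sum_{I\in\mathcal I_\tau(s)}\Big(\|R_I\|^2-\sum_{t\in I}\|r^t\|^2\Big), & W_\tau&=\frac{\sqrt{N/\tau}}{\delta_0^2}+\frac N\tau,\\
J_\tau&=\frac1\tau\sum_{I\in\mathcal I_\tau(s)}\|R_I\|^2\,\mathbf 1\{\|R_I\|>\Gamma_\tau\}, & \Gamma_\tau&=\frac{k^2\sqrt\tau}{\delta_0}.
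\end{align*}
The alarm fires at the end of round $s$ if
\begin{equation}\label{eq:alarm}
J_\tau>\Lambda H\quad\text{or}\quad U_\tau>\Lambda(H+W_\tau)\qquad\text{for some }\tau .
\end{equation}
The statistic $J_\tau$ adds up changes that are visible one by one. The statistic $U_\tau$ pools changes that are not.

\begin{algorithm}[!ht]
\DontPrintSemicolon
\KwIn{Exponents $0<a_1\le a_0\le 1/2$}
$\bar x_i=\bar g_i=0$\;
\For{$k=1,2,\dots$ and each of the $k^3$ batches of epoch $k$}{
 Set $y_i=\bar x_i-\bar g_i/k$, \ $x_i^\circ=\Pi_i(y_i)$, \ $v_i=k(y_i-x_i^\circ)$, and become quiet\;
 \For{$t=1,\dots,N$}{
  \eIf{quiet}{
   Use (\ref{eq:est}) with $x_i^t=x_i^\circ$ and $\delta=\delta_0$\;
   If (\ref{eq:alarm}) holds, become loud and start a new copy of the tracker of Lemma~\ref{lem:tracker}\;
  }{
   Take $x_i^t$ from the tracker, use (\ref{eq:est}) with $\delta=\delta_1$, and pass $g_i^t$ to the tracker\;
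  }
 }
 Let $\bar x_i$ and $\bar g_i$ be the averages of $x_i^t$ and $g_i^t$ over the batch\;
}
\caption{Dynamics of player $i$}
\label{alg}
\end{algorithm}

\paragraph{Implementation}
The players need not know $n$, $G$, $L$, $\mu$ or $K$. A quiet player stores $O(d\log N)$ numbers. The tracker stores $O(dN\log N)$ weights, so the dynamics is uncoupled but does not have the constant memory of a strongly uncoupled one. Our guarantees are unchanged if the observed costs are conditionally independent unbiased estimates in $[0,1]$, because the signs then have the same law.

\section{Convergence and Tracking in Strongly Monotone Games}

\subsection{The Optimal Trade-off}

Define
\[
\btest(a,\varphi)=\max\Big\{\frac{3-3a-2\varphi}{4},\ \frac{2-2a-\varphi}{3}\Big\}.
\]

\begin{thm}\label{thm:main}
Let $\alpha,\varphi\in[0,1)$ and $a>0$. Under Assumption~\ref{asmp}, the following hold.
\begin{enumerate}
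\item[(i)] An $(\alpha,a)$-convergent dynamics exists if and only if $a\le\min\{1/2,\,2(1-\alpha)\}$.
\item[(ii)] No dynamics has a distance exponent or a gap exponent larger than $2(1-\varphi)/5$.
\item[(iii)] For $a$ as in (i), the largest distance exponent of an $(\alpha,a)$-convergent dynamics is
\[
b^*=\min\Big\{\frac{2(1-\varphi)}5,\ 1-\alpha,\ \btest(a,\varphi)\Big\}.
\]
Algorithm~\ref{alg} attains it with $a_0=\max\{a,2/5\}$ and $a_1=b^*$.
\end{enumerate}
\end{thm}

The three terms are the costs of estimating the equilibrium, of ignoring short deviations, and of detecting changes with small perturbations. We have $\btest\ge2(1-\varphi)/5$ exactly when $a\le\max\{(7-2\varphi)/15,\,(4+\varphi)/10\}$. This threshold is below $1/2$ for every $\varphi<1$, and its minimum is $3/7$, at $\varphi=2/7$. At $a=1/2$ the exponent $\btest$ equals $3/8-\varphi/2$ for $\varphi\le1/4$ and $(1-\varphi)/3$ for $\varphi\ge1/4$.

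The proof is in the appendix, and we outline it here. For the lower bound, a convergent dynamics must stay within about $\delta=T^{-a/2}$ of the equilibrium until it has evidence of change. We displace the equilibrium by $\pm\ell$ on a random fraction $\pi$ of the blocks of length $\tau$. Up to logarithms, this is undetectable if
\[
\ell^2\delta^2\tau\ll1\qquad\text{and}\qquad (T/\tau)\,\pi^2(\ell^2\delta^2\tau)^2\ll1 .
\]
Maximizing the error $\pi\ell^2$ subject to $\pi\ell T/\tau\le T^\varphi$ and $\ell\le1$ gives $\btest$. Its second branch corresponds to displacements of constant size.

For the upper bound, we show that the absence of an alarm certifies a dynamic regret bound for the player concerned, while after an alarm the tracker supplies one. Either way, with $f_i^t$ the conditional mean of $g_i^t$, each batch satisfies
\[
\sum_t\langle f_i^t,x_i^t-x_i^{t,*}\rangle\le\frac\mu4\sum_t\|x_i^t-x_i^{t,*}\|^2+\tO(\Lambda H).
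\]
Summing over the players and using strong monotonicity bounds the tracking error, whatever their modes. The two alarm levels give convergence. In a converging game, the first batch of an epoch brings the players close enough to equilibrium that the higher threshold is not reached. The other batches then contract without interruption, after which the lower threshold is not reached either.

\paragraph{Scope of the lower bounds}
The hard sequences add a random offset to one cost in each round. These offsets tend to zero and do not affect the gradients. The bounds therefore hold with exact feedback in the time-varying model, and the offsets can also be read as observation noise. We do not claim the trade-off for dynamics that must converge only in mean square, or only in a constant game with noiseless feedback.

\subsection{Individual Regret}

A player who follows the algorithm remains protected when the others do not.

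\begin{prop}\label{prop:regret}
Under Assumption~\ref{asmp}, for every fixed sequence $x_{-i}^t$ and every $u\in\cX_i$, Algorithm~\ref{alg} satisfies
$\sum_{t\le T}\EE[c_i^t(\hat x_i^t,x_{-i}^t)-c_i^t(u,x_{-i}^t)]\le T^{1-a_1/2+o(1)}$.
\end{prop}

\section{Application to Monotone Games}

We now keep the optimal convergence rate and ask for tracking in all monotone games.

\begin{thm}\label{thm:mono}
Let $\varphi\in[0,1)$ and $0\le\alpha\le\min\{3/4,(1+\varphi)/2\}$. Under Assumption~\ref{asmp}, the largest gap exponent of an $(\alpha,1/2)$-convergent dynamics is $(1-\varphi)/4$. Algorithm~\ref{alg} attains it with $a_0=1/2$ and $a_1=(1-\varphi)/2$. No larger exponent is possible even if tracking is required only when all equilibria lie in $\frac12\cX$.
\end{thm}

The hard games look strongly monotone in the small region that a convergent dynamics explores, and are almost flat between that region and the equilibrium. The next result shows that, for such games, the convergence requirement costs a polynomial factor.

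\begin{prop}\label{prop:free}
For every $\varphi\in[0,1)$ there is an uncoupled dynamics with $\Gap(T)=O(T^{-(1-\varphi)/3})$ on all sequences that satisfy Assumption~\ref{asmp} and (\ref{eq:path}) and have $x^{t,*}\in\frac12\cX$.
\end{prop}

\section{Conclusion}

Under bandit feedback, fast almost sure convergence and optimal tracking are incompatible. We determined the exact trade-off between their exponents in strongly monotone games, and the best tracking exponent in monotone games at the optimal convergence rate. We leave open the monotone trade-off for the remaining values of $(\alpha,a)$, the trade-off for unknown $\varphi$, and the case of games chosen in response to past play.

\appendix

\section{Notation and Hard Games}\label{app:notation}

\paragraph{Notation for the upper bounds}
Constants may depend on $n,d,B,G,L,\mu,K$, on the exponents, and on the constant in the deviation bound. The notation $\tO$ also hides fixed powers of $k$, but never $\Lambda$. We take $k$ large throughout. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $e^{-\Omega(k^2)}$. This permits union bounds over $\mathrm{poly}(N)$ events. By Azuma's inequality in each coordinate, a sum of $\tau$ martingale differences of norm at most $\sigma$ is w.o.p.\ $O(k\sigma\sqrt\tau)$.

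Let $\EE_t$ denote expectation given the history before round $t$, and let $f_i^t=\EE_tg_i^t$. By the divergence theorem, $f_i^t=\EE_t\nabla_ic_i^t((1-\delta)x_i^t+\delta z',\hat x_{-i}^t)$, with $z'$ independent and uniform in $\mathbb B$. Hence, if $\delta^t$ is the largest radius used in round $t$,
\begin{equation}\label{eq:bias}
\|f_i^t\|\le G,\qquad \|f^t-F^t(x^t)\|+\|\hat x^t-x^t\|=O(\delta^t).
\end{equation}
At the end of a batch, w.o.p.
\begin{equation}\label{eq:avg}
\Big\|\bar g-\frac1N\sum_tf^t\Big\|=O\Big(\frac{k}{\delta_0\sqrt N}\Big)=\tO(\delta_0).
\end{equation}
Since $\bar x_i\in\cX_i$, the next batch has $\|v_i\|\le\|\bar g_i\|\le G+1$. We analyze each batch conditionally on an earlier history for which this bound holds. For a quiet player $i$ in round $s$, define
\[
m^t=f_i^t+v_i,\qquad M_I=\sum_{t\in I}m^t,\qquad Q_\tau=\frac1\tau\sum_{I\in\mathcal I_\tau(s)}\|M_I\|^2 .
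\]
Then $\|m^t\|=O(1)$ and $Q_\tau\le\sum_{t\le s}\|m^t\|^2$. Finally, with $\tau$ ranging over $\{1,2,4,\dots,N\}$, let
\[
\Psi(P)=\max_{\tau:\,W_\tau>H}\ \min\Big\{\tau P,\ \frac{\sqrt\tau P}{\delta_0},\ \sqrt{\tau W_\tau P}\Big\}.
\]

\paragraph{Games for the lower bounds}
Call a convex function $\phi:\mathbb R\to\mathbb R$ \emph{admissible} if $\phi'$ is $1$-Lipschitz, $|\phi(0)|,|\phi'(0)|\le1$, and $\phi$ has a unique minimizer, which lies in $[-1/2,1/2]$. Let $\kappa=1/(12B^2)$. An admissible $\phi$ and an offset $|\omega|\le1/4$ define the game
\[
c_1(x)=\frac12+\omega+\kappa\Big(\phi(x_{1,1})+\frac12\sum_{j\ge2}x_{1,j}^2\Big),\qquad
c_i(x)=\frac12+\frac\kappa2\|x_i\|^2\quad(i\ge2).
\]
These games satisfy Assumption~\ref{asmp} with common constants. At the equilibrium, $x_{1,1}$ minimizes $\phi$ and all other coordinates vanish. If $\phi''\equiv1$, the game is $\kappa$-strongly monotone. We write $X_t=\hat x_{1,1}^t$.

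The $k$th \emph{window} is $(2^k,2^{k+1}]$, for $k\ge1$. By \emph{random offsets} we mean independent $\omega^t$ whose law in window $k$ is $\mathcal N(0,k^{-2})$ conditioned on $[-1/4,1/4]$. Rounds $1$ and $2$ are treated like window $1$. Dropping the conditioning in window $k$ changes any probability by at most $2^{k+1}e^{-k^2/32}$. When we do so, we extend the dynamics arbitrarily to observations outside $[0,1]$.

Every realization of the random offsets gives a valid deterministic sequence with the same gradients. By Fubini's theorem, Definition~\ref{def:conv} therefore applies under random offsets. Likewise, a lower bound on the error averaged over random sequences holds for some deterministic sequence.

\section{Proof of Theorem \ref{thm:main}}

\subsection{Upper Bounds}

Let $a\le\min\{1/2,2(1-\alpha)\}$ and write $b=b^*$. Then $0<b\le2/5\le a_0\le1/2$, so the parameters are valid. Since $a_1=b\le1-\alpha$, Lemma~\ref{lem:conv} shows that the algorithm is $(\alpha,a)$-convergent.

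Now consider a strongly monotone sequence satisfying (\ref{eq:path}). In each batch the equilibria have path length at most $P=\tO(N^\varphi)$, and $H=N^{1-b}$. Since $\btest(2/5,\varphi)\ge2/5-\varphi/3\ge2(1-\varphi)/5$, we have $b\le\btest(a_0,\varphi)$ whether or not $a_0=a$.

We claim that $\Psi(P)=\tO(H)$. If $W_\tau>H$, then $\tau<2N^b$ or $\tau<4N^{2a_0+2b-1}$. In the first case $\tau P=\tO(H)$, because $b\le(1-\varphi)/2$. In the second case,
\[
\tau P=\tO(H)\ \text{ if }\ b\le\frac{2-2a_0-\varphi}3,\qquad
\frac{\sqrt\tau P}{\delta_0}=\tO(H)\ \text{ if }\ b\le\frac{3-3a_0-2\varphi}4,
\]
and at least one of these conditions holds. This proves the claim.

Apply Lemma~\ref{lem:batch} to each player, with $u^t=x_i^{t,*}$, $\lambda=\min\{1,\mu/4\}$ and $\rho=\delta_1$. We have $P/\delta_1^3=\tO(H)$ because $b\le2(1-\varphi)/5$. Thus w.o.p.
\[
\sum_t\langle f^t,x^t-x^{t,*}\rangle\le\frac\mu4\sum_t\|x^t-x^{t,*}\|^2+\tO(\Lambda H).
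\]
By strong monotonicity and (\ref{eq:bias}), each term on the left is at least $\frac\mu2\|x^t-x^{t,*}\|^2-O(\delta_1^2)$. So the batch contributes $\tO(\Lambda H)=N^{1-b+o(1)}$ to $\sum_t\EE\|\hat x^t-x^{t,*}\|^2$. Only $O(\log^4T)$ batches start by round $T$, and each has $N\le2T$. Hence $\Dist(T)\le T^{-b+o(1)}$.

\subsection{Lower Bounds}

\paragraph{The bound $b\le\btest$.}
Given part (ii), proved below, we may assume $\btest(a,\varphi)<2(1-\varphi)/5$, which forces $a>2/5$. Fix $b'$ strictly between these two numbers. Then $3b'>2-2a-\varphi$ and $4b'>3-3a-2\varphi$. These inequalities allow us to choose $l$ with
\[
\max\{0,\ 1-a-\varphi-b'\}<l<\min\{b'/2,\ 3b'-2+2a+\varphi\}.
\]
Put $p=\varphi+l$ and $q=1-\varphi-b'+l>0$. The bounds on $l$ give
\[
l<1/5<a/2,\qquad p+q<1,\qquad q<a+2l,\qquad 2p+3q<1+2a+4l .
\]
Apply Lemma~\ref{lem:hide} with $\phi_\pm(x)=x^2/2\mp\ell x$. The resulting sequence is $\kappa$-strongly monotone. Its equilibrium moves only around the window $(T,2T]$, by a total of $O(\ell T^p)=O(T^\varphi)$, so (\ref{eq:path}) holds with $K$ independent of $T$. With probability at least $1/2$, the squared distance is at least $\ell^2/4$ in $\Omega(T^{p+q})$ rounds. Therefore $\Dist(2T)=\Omega(T^{p+q-2l-1})=\Omega(T^{-b'})$. Let $b'\downarrow\btest$.

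\paragraph{The bound $b\le1-\alpha$.}
Use zero offsets and $\phi^t(x)=x^2/2-\theta^tx$. Let $\theta^t=1/(2k^2)$ in the first $\lfloor2^{k\alpha}\rfloor$ rounds of each window $k$, and $\theta^t=0$ otherwise. The total path length is finite, and the sequence is $\alpha$-converging with $x^*=0$. Hence, with probability tending to one, $|X_t|\le1/(4k^2)$ throughout window $k$. For $T=2^k$ this gives $\Dist(2T)=\Omega(T^{\alpha-1}/k^4)$.

\paragraph{Part (ii).}
Let $T=2^k$ and $\ell=T^{-(1-\varphi)/5}/k$, and let $\tau$ be the largest power of two not exceeding $T^{4(1-\varphi)/5}$. Use random offsets and $\phi^t(x)=x^2/2-\theta^tx$. On each block of length $\tau$ in window $k$, set $\theta^t=\pm\ell$ with an independent fair sign. Elsewhere set $\theta^t=0$. The path length is $O(T^\varphi/k)$.

Make the offsets in the window Gaussian, and condition on the history before a block. Let $\PP_\pm$ be the laws of play in the block under the two signs, and let $S_\pm=\EE_\pm\sum_t(X_t\mp\ell)^2$. If $S_+\le\tau\ell^2$, then $\EE_+\sum_tX_t^2\le4\tau\ell^2$, and so
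\[
\mathrm{KL}(\PP_+\|\PP_-)=2\kappa^2k^2\ell^2\,\EE_+\sum_tX_t^2\le8\kappa^2k^2\tau\ell^4\le\tfrac12 .
\]
By Pinsker's inequality the total variation distance is then at most $1/2$. As $(X_t-\ell)^2+(X_t+\ell)^2\ge2\ell^2$, we get $S_++S_-\ge\tau\ell^2$. This also holds trivially if $S_+>\tau\ell^2$. Summing over the blocks, some sequence has $\Dist(2T)=\Omega(\ell^2)$ and $\Gap(2T)\ge\kappa\,\Dist(2T)$.

\paragraph{The bound $a\le1/2$.}
Suppose a dynamics is $(\alpha,a)$-convergent with $a>1/2$, and fix $a'\in(1/2,\min\{a,1\})$. Let $\PP_\theta$ be the law of play under $\phi(x)=(x-\theta)^2/2$ and random offsets. For each $\theta\in[0,1/2]$ there is an integer $C$ with
\[
\PP_\theta\big(|X_t-\theta|\le Ct^{-a'/2}\text{ for all }t\big)\ge0.9 .
\]
One value of $C$ serves infinitely many $\theta$, and hence serves pairs $\theta,\theta'$ with $\ell=|\theta-\theta'|>0$ arbitrarily small. Let $T=\lceil(3C/\ell)^{2/a'}\rceil$, and let $A$ be the event that $|X_t-\theta|\le Ct^{-a'/2}$ for all $t\le T$. Then $\PP_\theta(A)\ge0.9$ and $\PP_{\theta'}(A)\le0.1$.

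Stop the play as soon as an action violates $A$. Until then, the costs in the two games differ by at most $\ell(Ct^{-a'/2}+\ell)$ in round $t$. Choose $t_0$, independent of $\ell$, such that making all later offsets Gaussian changes probabilities by at most $0.1$. The first $t_0$ rounds contribute $o(1)$ to the total variation distance as $\ell\to0$, because translation of a density is continuous in $L^1$. The later rounds contribute a KL divergence of $O(T^{1-2a'}\log^2T)=o(1)$. So $\PP_\theta(A)-\PP_{\theta'}(A)\le0.2+o(1)$, a contradiction.

\paragraph{The bound $a\le2(1-\alpha)$.}
We may assume $\alpha>0$. Draw $\theta$ uniformly from $[0,1/2]$. In window $k$, let $\theta^t$ be $\theta$ rounded down to a multiple of $2^{-1-\lceil k(1-\alpha)\rceil}$, and use $\phi^t(x)=(x-\theta^t)^2/2$ with zero offsets. Then $\Delta^t=O(t^{\alpha-1})$, so the sequence is $\alpha$-converging to the game with parameter $\theta$. Given the games and the play up to round $t$, $\theta$ is uniform on an interval of length $\Theta(t^{\alpha-1})$. Hence $|X_t-\theta|=\Omega(t^{\alpha-1})$ with probability at least $1/2$, for every $t$. \qed

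\section{Proof of Proposition \ref{prop:regret}}

The functions $c_i^t(\cdot,x_{-i}^t)$ form a one-player sequence that satisfies Assumption~\ref{asmp}. By convexity and (\ref{eq:bias}), the regret in round $t$ is at most $\langle f_i^t,x_i^t-u\rangle+O(\delta_1)$. Lemma~\ref{lem:batch}, with $P=0$, $\lambda=\delta_1$ and $\rho=1$, bounds the expected regret on any initial segment of a batch by $\tO(\Lambda N\delta_1)$. Summing over the batches gives the claim. \qed

\section{Proof of Theorem \ref{thm:mono}}

\paragraph{Upper bound.}
The conditions on $\alpha$ say that $a_1\le1-\alpha$ and $2(1-\alpha)\ge1/2$. By Lemma~\ref{lem:conv}, the algorithm is $(\alpha,1/2)$-convergent.

For tracking, we have $P=\tO(N^\varphi)=\tO(N\delta_1^4)$ and $W_\tau\le2N/\sqrt\tau$. If $W_\tau>H$, then $\sqrt\tau<2/\delta_1^2$, and so $\tau W_\tau P\le4NP/\delta_1^2$. Thus $\Psi(P)=\tO(N\delta_1)$. Lemma~\ref{lem:batch}, with $\lambda=\delta_1$ and $\rho=1$, gives w.o.p.
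\[
\sum_t\langle f^t,x^t-x^{t,*}\rangle\le\tO(\Lambda N\delta_1).
\]
By (\ref{eq:bias}), each term differs from $\langle F^t(\hat x^t),\hat x^t-x^{t,*}\rangle$ by $O(\delta_1)$. Since $\delta_1=N^{-(1-\varphi)/4}$, summing over the batches gives the gap exponent $(1-\varphi)/4$.

\paragraph{Lower bound.}
Take $q\in(0,1-\varphi)$, $p=\varphi$ and $l=q/4$. These satisfy the conditions of Lemma~\ref{lem:hide} with $a=1/2$. Define $\phi_+$ by $\phi_+(0)=0$ and
\[
\phi_+'(x)=\min\Big\{x-\ell,\ \frac{\ell}{1-\ell}\Big(x-\frac12\Big)\Big\},
\]
and let $\phi_-(x)=\phi_+(-x)$. For $\ell<1/2$ the two lines cross at $x=\ell/2$, and the first is the smaller one to the left of that point. So $\phi_\pm$ is admissible, agrees with $x^2/2\mp\ell x$ on $[-\ell/2,\ell/2]$, and is minimized at $\pm1/2$.

The sequence given by Lemma~\ref{lem:hide} has its equilibria in $\frac12\cX$ and satisfies (\ref{eq:path}) with $K$ independent of $T$. In a round that uses $\phi_\pm$ and has $|X_t|\le\ell/2$, the gap is at least $\kappa\cdot\frac\ell2\cdot\frac14$. Hence $\Gap(2T)=\Omega(T^{\varphi+q-1-q/4})$. Let $q\uparrow1-\varphi$. \qed

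\section{Proof of Proposition \ref{prop:free}}

Restart in every window. In a window of length $N$, let $\delta=\frac12N^{-(1-\varphi)/6}$ and $\eta=\delta^4$. Player $i$ keeps a pivot $x_i^t\in\frac12\cX_i$ and plays $\hat x_i^t=x_i^t+\delta z_i^t\in\cX_i$, where $z_i^t$ has density $\psi(z)\propto(1-\|z\|^2)_+^2$. It runs projected gradient descent on $\frac12\cX_i$, with step $\eta$ and estimates $g_i^t=-c_i^t(\hat x^t)\nabla\log\psi(z_i^t)/\delta$.

Integration by parts gives $\EE_tg^t=\EE_tF^t(\hat x^t)$. Also $\EE_t\|g^t\|^2=O(\delta^{-2})$, because $\|\nabla\psi\|^2/\psi$ is bounded on the ball. Since $\EE_tz^t=0$,
\[
\EE_t\langle F^t(\hat x^t),\hat x^t-x^{t,*}\rangle=\EE_t\langle g^t,x^t-x^{t,*}\rangle+\delta\,\EE_t\langle F^t(\hat x^t)-F^t(x^t),z^t\rangle,
\]
and the last term is $O(\delta^2)$. Against comparators of path length $P$ in its bounded domain, projected gradient descent has linear regret at most $O((1+P)/\eta)+\frac\eta2\sum_t\|g^t\|^2$ \citep{zinkevich2003}. The window therefore contributes $O(N^\varphi/\delta^4+N\delta^2)=O(N^{(2+\varphi)/3})$. Sum over the windows. \qed

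\section{Auxiliary Lemmas}

\begin{lem}[Hidden changes]\label{lem:hide}
Consider an $(\alpha,a)$-convergent dynamics and exponents $l\in(0,a/2)$, $p\ge0$, $q>0$ with
\[
p+q<1,\qquad q<a+2l,\qquad 2p+3q<1+2a+4l .
\]
For $T=2^k$, let $\ell=T^{-l}$ and let $\tau$ be the largest power of two not exceeding $T^q$. Let $\phi_\pm$ be admissible functions that agree with $x^2/2\mp\ell x$ on $[-\ell/2,\ell/2]$. For all large $k$ there is a deterministic sequence with the following properties.
\begin{enumerate}
\item[(a)] It uses $\phi_+$ or $\phi_-$ on each of between $32T^p$ and $96T^p$ disjoint blocks of length $\tau$ in $(T,2T]$, and uses $x^2/2$ in all other rounds.
\item[(b)] With probability at least $1/2$, $|X_t|\le\ell/2$ for all $t\in(T,2T]$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\delta=T^{-a/2+\varepsilon}$ for a small $\varepsilon>0$, so that $\delta\le\ell/2$ for large $k$. Let $A$ be the event that $|X_t|\le\delta$ throughout $(T,2T]$. Let $\PP_0$ be the law of play under $\phi=x^2/2$ and random offsets. Here $\Delta^t=0$, so $\PP_0(A)\to1$.

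Define $\PP_1$ in the same way, except in $(T,2T]$. Split this window into blocks of length $\tau$ and put $\pi=64T^p\tau/T=o(1)$. Independently for each block, let $\theta=\ell$, $-\ell$ or $0$ with probabilities $\pi/2$, $\pi/2$ and $1-\pi$, and use $\phi_+$, $\phi_-$ or $x^2/2$ accordingly. At a cost of $o(1)$ in all probabilities, make the offsets in the window Gaussian.

We first remove the adaptivity of the dynamics. Let $Z_t=\theta^t+\zeta_t/(\kappa k\delta)$, where all $\zeta_t,\zeta_t'$ are independent standard Gaussians. If $|X_t|\le\delta$, then given the past and all the $\theta$'s,
\[
-\kappa X_tZ_t+k^{-1}\sqrt{1-X_t^2/\delta^2}\;\zeta_t'\ \sim\ \mathcal N(-\kappa\theta^tX_t,\,k^{-2}).
\]
Adding $\frac12+\frac\kappa2\|\hat x_1^t\|^2$ gives the law of the cost of player $1$, and the other costs are known functions of the play. So the play can be simulated from $Z=(Z_t)_{T<t\le2T}$ until $A$ fails, by the same procedure under $\PP_0$ and $\PP_1$. Hence $|\PP_1(A)-\PP_0(A)|$ is at most the total variation distance between the two laws of $Z$.

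Put $\gamma=\kappa^2k^2\delta^2\tau$. For small $\varepsilon$, $\gamma\ell^2=\tO(T^{q-a-2l+2\varepsilon})\to0$. Let $\theta,\theta'$ be independent draws for one block. The $\chi^2$ divergence between the laws of $Z$ satisfies
\[
1+\chi^2=\big(\EE e^{\gamma\theta\theta'}\big)^{T/\tau}
=\big(1+\pi^2(\cosh(\gamma\ell^2)-1)\big)^{T/\tau}
\le\exp\big(\pi^2\gamma^2\ell^4T/\tau\big).
\]
The last exponent is $\tO(T^{2p+3q-1-2a-4l+4\varepsilon})\to0$. Thus $\PP_1(A)\to1$, and the same holds with the original bounded offsets. By Chebyshev's inequality, (a) holds with probability at least $15/16$. Some realization of the blocks and offsets therefore satisfies (a) and gives $A$ conditional probability at least $1/2$.
\end{proof}

\begin{lem}[Concentration]\label{lem:conc}
W.o.p., for every player, every round $s$ of a batch in which it is quiet, and every $\tau$,
\[
\|R_I-M_I\|\le\Gamma_\tau/2\quad(I\in\mathcal I_\tau(s)),\qquad
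\tfrac14Q_\tau-\tO(W_\tau)\le U_\tau\le3Q_\tau+\tO(W_\tau).
\]
\end{lem}

\begin{proof}
Fix a player $i$ and consider the process in which it ignores its alarms. This agrees with the true process through the last quiet round of player $i$. By a union bound, it suffices to treat this process for fixed $s$ and $\tau$. The first claim is Azuma's inequality.

For the second claim, note that $m^t$ can depend on earlier perturbations of player $i$ through the reactions of the others. We handle this by conditioning on the signs. Let $D^t=(Y^t,z_{-i}^t)$, which includes the signs of all players, and let $\mathcal H=\sigma(D^1,\dots,D^N)$. All pivots and radii in round $t$ are functions of $D^1,\dots,D^{t-1}$: those of player $i$ are constant, and any other player $j$ uses only its earlier estimates $g_j$. With respect to uniform measure on the spheres and counting measure on the signs, $(z^t,Y^t)_{t\le N}$ has density
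\[
\prod_{t\le N}\mathcal L_t,\qquad \mathcal L_t=\prod_{j\le n}\Big(\frac12+\frac14Y_j^tc_j^t(\hat x^t)\Big).
\]
Given $\mathcal H$, the factor $\mathcal L_t$ depends on $z_i^1,\dots,z_i^N$ only through $z_i^t$. So these vectors are conditionally independent, with densities proportional to $\mathcal L_t$. We have $\mathcal L_t\ge4^{-n}$, and $\mathcal L_t$ varies by $O(\delta_0)$ with $z_i^t$ because the costs are Lipschitz. Each conditional density is therefore $1+O(\delta_0)$, and $\|\EE[z_i^t\mid\mathcal H]\|=O(\delta_0)$.

It follows that $\tilde m^t=\EE[r^t\mid\mathcal H]$ has norm $O(1)$. The same density gives the law of $z_i^t$ conditional on $D^t$ and the full history before round $t$. Hence $\tilde m^t$ is determined at the end of round $t$, and $\EE_t\tilde m^t=m^t$. Define $\tilde M_I$ and $\tilde Q_\tau$ from $\tilde m^t$ as $M_I$ and $Q_\tau$ were defined from $m^t$. By Azuma's inequality, w.o.p.\ $\|\tilde M_I-M_I\|=O(k\sqrt\tau)$ for all $I$. Thus
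\begin{equation}\label{eq:Qtilde}
\tfrac12Q_\tau-\tO(N/\tau)\le\tilde Q_\tau\le2Q_\tau+\tO(N/\tau).
\end{equation}

Given $\mathcal H$, the vectors $\xi^t=r^t-\tilde m^t$ are independent, centered and of norm $O(1/\delta_0)$. Expanding the squares,
\[
\tau U_\tau=\tau\tilde Q_\tau-\sum_I\sum_{t\in I}\|\tilde m^t\|^2
+2\sum_I\sum_{t\in I}\langle\tilde M_I-\tilde m^t,\xi^t\rangle
+2\sum_I\sum_{t\in I}\Big\langle\sum_{t'\in I,\,t'<t}\xi^{t'},\ \xi^t\Big\rangle .
\]
The second term is $O(N)$. The coefficients in the third are $\mathcal H$-measurable. By Hoeffding's inequality, its absolute value is w.o.p.\ at most
\[
O\Big(\frac k{\delta_0}\sqrt{\tau^2\tilde Q_\tau+N}\Big)\le\frac12\tau\tilde Q_\tau+\tO\Big(\frac\tau{\delta_0^2}+\frac{\sqrt N}{\delta_0}\Big).
\]
In the fourth term, all inner partial sums are w.o.p.\ $O(k\sqrt\tau/\delta_0)$. Replacing a partial sum by zero whenever it exceeds this bound gives a martingale with increments $O(k\sqrt\tau/\delta_0^2)$. So the fourth term is w.o.p.\ $\tO(\sqrt{N\tau}/\delta_0^2)$. Altogether $|U_\tau-\tilde Q_\tau|\le\frac12\tilde Q_\tau+\tO(W_\tau)$. Combine this with (\ref{eq:Qtilde}).
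\end{proof}

\begin{lem}[Alarms]\label{lem:alarm}
On the event of Lemma~\ref{lem:conc}, the following hold for a player who is quiet in round $s$.
\begin{enumerate}
\item[(a)] If $\sum_{t\le s}\|m^t\|^2\le\Lambda H/4$, the alarm does not fire in round $s$.
\item[(b)] If the alarm does not fire in round $s$, then every sequence $w^1,\dots,w^s\in2B\mathbb B$ of path length at most $P$ satisfies
\[
\sum_{t\le s}\langle m^t,w^t\rangle\le\tO\Big(\sqrt{\Lambda H}\,\|w\|_2+\Lambda\Psi(P)\Big),\qquad \|w\|_2^2=\sum_{t\le s}\|w^t\|^2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Call a block \emph{flagged} if $\|R_I\|>\Gamma_\tau$. Flagged blocks have $\frac12\|R_I\|\le\|M_I\|\le\frac32\|R_I\|$, and the others have $\|M_I\|\le\frac32\Gamma_\tau$. In (a), this gives $J_\tau\le4Q_\tau\le\Lambda H$. Also $U_\tau\le3Q_\tau+\tO(W_\tau)\le\Lambda(H+W_\tau)$.

For (b), let $A_\tau w$ equal the average of $w$ on each block of $\mathcal I_\tau(s)$, and zero outside these blocks. The $A_\tau$ are orthogonal projections onto nested subspaces, $A_1$ is the identity, and we set $A_{2N}=0$. Let $w_I$ be the value of $(A_\tau-A_{2\tau})w$ on $I\in\mathcal I_\tau(s)$. Then
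\[
\sum_{t\le s}\langle m^t,w^t\rangle=\sum_\tau\sum_{I\in\mathcal I_\tau(s)}\langle M_I,w_I\rangle,
\qquad \tau\sum_{I\in\mathcal I_\tau(s)}\|w_I\|^2\le\|w\|_2^2 .
\]
There are $k+1$ scales, so it suffices to bound each one. As no alarm fires, $Q_\tau=O(\Lambda(H+W_\tau))$. If $W_\tau\le H$, the Cauchy--Schwarz inequality bounds the scale by $\sqrt{Q_\tau}\|w\|_2=O(\sqrt{\Lambda H}\|w\|_2)$.

Suppose $W_\tau>H$. Call a block \emph{paired} if it is half of a block in $\mathcal I_{2\tau}(s)$. At most one block is unpaired. Over the blocks that are flagged or unpaired,
\[
\frac1\tau\sum\|M_I\|^2\le\frac94\Big(J_\tau+\frac{\Gamma_\tau^2}\tau\Big)=\tO(\Lambda H),
\]
so these contribute $\tO(\sqrt{\Lambda H}\|w\|_2)$. On a paired block, $w_I$ is half the difference between the averages of $w$ on the two halves of the parent. Over the paired blocks we therefore have $\sum\|w_I\|\le P$ and $\sum\|w_I\|^2\le2BP$. An unflagged block has $\|M_I\|\le\min\{O(\tau),\frac32\Gamma_\tau\}$. So the paired unflagged blocks contribute at most $\tO(P\min\{\tau,\sqrt\tau/\delta_0\})$. By Cauchy--Schwarz they also contribute at most $\sqrt{2BP\tau Q_\tau}=O(\sqrt{\Lambda\tau W_\tau P})$. The smaller of these bounds is $\tO(\Lambda\Psi(P))$.
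\end{proof}

The tracker is assembled from known parts: multiplicative updates \citep{cesa2007}, fixed share \citep{herbster1998}, tilting over learning rates \citep{vanerven2016}, and a reduction that removes constraints \citep{cutkosky2018}. Unbiased rounding of the comparator serves the same purpose in \citet{smoothed2026}, which credits the reduction to Wang et al. We include a proof because we need the dependence on the size of the gradients.

\begin{lem}[Tracker]\label{lem:tracker}
There is a deterministic online algorithm that, for at most $N$ rounds, chooses $x^t\in\cX_i$ and then receives $g^t$ with $\|g^t\|\le\sigma=2d/\delta_1$, and has the following property. For all $\lambda,\rho\in[1/N,1]$ and all sequences $u^t\in\cX_i$ of path length at most $P$,
\[
\sum_t\langle g^t,x^t-u^t\rangle\le\lambda\sum_t\|x^t-u^t\|^2+\tO\Big(\frac{1+P/\rho}{\lambda\delta_1^2}+\lambda\rho^2N\Big).
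\]
\end{lem}

\begin{proof}
Rounding down, we may assume that $\lambda$ and $\rho$ are powers of two. Put $C_0=2\sqrt d(B+1)$ and $\bar\sigma=2\sigma+C_0$. Let $\mathcal E$ be the set of pairs $(e,\eta)$ with $e\in N^{-1}\mathbb Z\cap[-B-1,B+1]$ and $2\bar\sigma^2\eta\in\{1,\frac12,\frac14,\dots,\frac1N\}$. For each coordinate $j$, keep a distribution $p_j^t$ on $\mathcal E$, initially uniform. In round $t$, set
\begin{gather*}
\zeta_j^t=\frac{\sum p_j^t(e,\eta)\,\eta e}{\sum p_j^t(e,\eta)\,\eta},\qquad
x^t=\Pi_i(\zeta^t),\qquad
\tilde g^t=g^t+(\sigma+C_0)\frac{\zeta^t-x^t}{\|\zeta^t-x^t\|},\\
p_j^{t+1}(e,\eta)=\Big(1-\frac1N\Big)p_j^t(e,\eta)\big(1+\eta\tilde g_j^t(\zeta_j^t-e)\big)+\frac1{N|\mathcal E|},
\end{gather*}
with $\tilde g^t=g^t$ if $\zeta^t=x^t$. We have $\|\tilde g^t\|\le\bar\sigma$ and $|\eta\tilde g_j^t(\zeta_j^t-e)|\le1/2$. By the choice of $\zeta_j^t$, the weights still sum to one. Since $\|\zeta^t-x^t\|\le C_0$ and $\langle\zeta^t-x^t,x^t-u^t\rangle\ge0$,
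\begin{equation}\label{eq:reduction}
\langle\tilde g^t,\zeta^t-u^t\rangle\ge\langle g^t,x^t-u^t\rangle+\|\zeta^t-x^t\|^2 .
\end{equation}

All weights lie in $[1/(N|\mathcal E|),1]$. So on any interval of rounds and for any $(e,\eta)$, we have $\sum_t\ln(1+\eta\tilde g_j^t(\zeta_j^t-e))\le\ln(4N|\mathcal E|)$. Take $\eta=\lambda/(2\bar\sigma^2)$ and use $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. For any sequence of grid points $e^t$ with $S$ switches,
\[
\sum_t\tilde g_j^t(\zeta_j^t-e^t)\le\frac\lambda2\sum_t(\zeta_j^t-e^t)^2+\frac{2\bar\sigma^2}\lambda(S+1)\ln(4N|\mathcal E|).
\]
Apply this to $e^t=\rho\lfloor u_j^t/\rho+\upsilon\rfloor$ and average over a single uniform $\upsilon\in[0,1)$. The mean of $e^t$ is $u_j^t$, its variance is at most $\rho^2$, and the mean of $S$ is at most $P/\rho$. Summing over $j$,
\[
\sum_t\langle\tilde g^t,\zeta^t-u^t\rangle\le\frac\lambda2\sum_t\|\zeta^t-u^t\|^2+\tO\Big(\frac{1+P/\rho}{\lambda\delta_1^2}+\lambda\rho^2N\Big).
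\]
Finally, use $\frac\lambda2\|\zeta^t-u^t\|^2\le\lambda\|x^t-u^t\|^2+\|\zeta^t-x^t\|^2$ and (\ref{eq:reduction}).
\end{proof}

\begin{lem}[One batch]\label{lem:batch}
Fix a batch, a player $i$, an integer $N'\le N$, numbers $\lambda,\rho\in[2/N,1]$, and a deterministic sequence $u^t\in\cX_i$ of path length at most $P$. W.o.p.,
\[
\sum_{t\le N'}\langle f_i^t,x_i^t-u^t\rangle\le\lambda\sum_{t\le N'}\|x_i^t-u^t\|^2
+\tO\Big(\frac{\Lambda H}\lambda+\Lambda\Psi(P)+\frac P{\lambda\rho\delta_1^2}+\lambda\rho^2N\Big).
\]
\end{lem}

\begin{proof}
Let $w^t=x_i^t-u^t$, and let $\nu$ be the last quiet round among the first $N'$. Round $\nu$ contributes $O(1)$. For $t<\nu$ the pivot is $x_i^\circ$, so $w$ has path length at most $P$ there. Also $\langle v_i,w^t\rangle\ge0$, so $\langle f_i^t,w^t\rangle\le\langle m^t,w^t\rangle$. Lemma~\ref{lem:alarm}(b) with $s=\nu-1$ and Young's inequality give the required bound for these rounds.

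For the loud rounds, apply Lemma~\ref{lem:tracker} with $\lambda/2$, recalling that $\delta_1^{-2}\le H$. It remains to replace $g_i^t$ by $f_i^t$. The martingale differences $d_t=\mathbf 1\{t>\nu\}\langle f_i^t-g_i^t,w^t\rangle$ satisfy $|d_t|\le2\sigma\|w^t\|$. By Hoeffding's lemma, $\exp(\gamma\sum_td_t-2\gamma^2\sigma^2\sum_{t>\nu}\|w^t\|^2)$ has expectation at most one for every $\gamma>0$. Take $\gamma=\lambda/(4\sigma^2)$. With probability at least $1-e^{-k^2}$,
\[
\sum_td_t\le\frac\lambda2\sum_{t>\nu}\|w^t\|^2+\frac{4k^2\sigma^2}\lambda,
\]
and the last term is $\tO(H/\lambda)$.
\end{proof}

\begin{lem}[Convergence]\label{lem:conv}
Let $a_1\le1-\alpha$. On every $\alpha$-converging sequence, Algorithm~\ref{alg} almost surely raises finitely many alarms and satisfies $\|\hat x^t-x^*\|^2=\tO(t^{-a_0}+t^{-2(1-\alpha)})$ for all large $t$.
\end{lem}

\begin{proof}
By the Borel--Cantelli lemma, almost surely all the w.o.p.\ events used below hold in every batch of every late epoch. In each batch $\sum_t\Delta^t=\tO(N^\alpha)$. As $\Delta^t$ is bounded, $\sum_t(\Delta^t)^2=\tO(H)$. Put $\epsilon_k=\delta_0+N^{\alpha-1}$, so that $N\epsilon_k^2=O(H)$.

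Let $y^*=x^*-F(x^*)/k$, which satisfies $\Pi(y^*)=x^*$. Define the error of a batch as $E=\|y-y^*\|$. Both $\Pi$ and $\mathrm{Id}-\Pi$ are nonexpansive, so
\begin{equation}\label{eq:normal}
\|x^\circ-x^*\|\le E,\qquad \|F(x^\circ)+v\|\le(L+k)E .
\end{equation}
Let $E^+$ be the error of the next batch, which may belong to the next epoch. By (\ref{eq:bias}) and (\ref{eq:avg}),
\begin{equation}\label{eq:next}
E^+\le\|\bar x-x^*\|+\|\bar g-F(x^*)\|\le O\Big(\frac1N\sum_t\big(\|x^t-x^*\|+\delta^t\big)\Big)+\tO(\epsilon_k).
\end{equation}

\emph{Step 1: an arbitrary batch.} Strong monotonicity of $F$ gives
\[
\langle f^t,x^t-x^*\rangle\ge\frac\mu2\|x^t-x^*\|^2-O\big(\delta_1^2+(\Delta^t)^2\big).
\]
Apply Lemma~\ref{lem:batch} to each player with $u^t=x_i^*$, $P=0$, $\lambda=\min\{1,\mu/4\}$ and $\rho=\delta_1$. This yields $\sum_t\|x^t-x^*\|^2=\tO(\Lambda H)$. By (\ref{eq:next}), $N(E^+)^2=\tO(\Lambda H)$, whatever the value of $E$ and whichever alarms fire.

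\emph{Step 2: a batch with $NE^2\le\Lambda H/k^3$.} Suppose all players are quiet through round $s$. By (\ref{eq:bias}) and (\ref{eq:normal}), each of them has
\[
\sum_{t\le s}\|m^t\|^2\le O(k^2NE^2)+\tO(H)\le\Lambda H/4 .
\]
By Lemma~\ref{lem:alarm}(a), no alarm fires in round $s$. By induction, none fires in the batch. If the next batch is in the same epoch, it therefore starts from $x^\circ-F(x^\circ)/k+\tO(\epsilon_k)$. Since
\[
\|x^\circ-F(x^\circ)/k-y^*\|^2\le\Big(1-\frac{2\mu}k+\frac{L^2}{k^2}\Big)\|x^\circ-x^*\|^2,
\]
we obtain $E^+\le(1-\frac\mu{2k})E+\tO(\epsilon_k)$.

\emph{Step 3: two consecutive epochs.} By Step 1, the second batch of epoch $k$ has $NE^2=\tO(2^{\sqrt k}H)$. From that batch on, $\Lambda=4^{\sqrt k}$. So Step 2 applies, and its recursion keeps $NE^2=\tO(2^{\sqrt k}H)$ for the rest of the epoch. After $k^3-2$ contractions, the last batch has $E=\tO(\epsilon_k)$ and no alarm.

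By (\ref{eq:next}), epoch $k+1$ starts with $E=\tO(\epsilon_{k+1})$. This meets the condition of Step 2 even at the lower level $\Lambda=2^{\sqrt{k+1}}$. Hence epoch $k+1$ has no alarm, and all its batches have $E=\tO(\epsilon_{k+1})$. By (\ref{eq:bias}) and (\ref{eq:normal}), $\|\hat x^t-x^*\|=\tO(\epsilon_{k+1})$ throughout that epoch. The argument starts afresh from Step 1 for every large $k$, so the hidden factors do not accumulate.
\end{proof}

\end{document}
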